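# Reachability in localmax attention dynamics and its undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the localmax model of attention, each token moves toward the average of the tokens whose alignment with it is within a tolerance $\delta$ of the best one. The convex hull of the tokens converges to a polytope $K$. Cimetière, Chiri and Gharesifard asked which points of $\partial K$ can be the limit of a token when $K$ is prescribed and the initial configuration is free. For hardmax, and for vanishing tolerance, these points lie in an explicit finite set. We show that for fixed tolerance they have no effective description in general. For the identity query-key matrix and any positive rational step parameter and tolerance, every recursively enumerable set of rational points in $(0,1]^\rho$ is an affine slice of the reachable set of a rational polytope. In particular, there is a single polytope for which reachability is undecidable and the number of tokens needed to reach a point has no computable bound. Our polytopes are high-dimensional and tuned to the tolerance.

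## 1. Introduction

The attention layers of a Transformer [12] can be viewed as an interacting particle system in which depth plays the role of time. A basic question is where the tokens can end up. In the simplest models the answer is geometric. Suppose that the value matrix is a positive multiple of the identity and the query-key matrix is positive definite. Then the convex hull of the (rescaled) tokens converges to a polytope $K$, and each token converges to a point of the finite set
$$S=\{x\in K \mid \|x\|^2=\max_{y\in K}\langle x,y\rangle\}.$$
This is shown for softmax attention in [5] and for hardmax attention in [1]; see also [2].

Cimetière, Chiri and Gharesifard [4] introduced the *localmax dynamics*, which lies between these two models and depends on an alignment sensitivity parameter $\delta$. They show that the convex hull still converges to a polytope, and that tokens converge to $S$ if $\delta=\delta(t)$ tends to zero [4, Theorems 3.1 and 5.1]. For constant $\delta$ they exhibit a limit outside $S$ [4, Remark 3.1]. They then pose a reachability problem [4, Section 7.1, item 3]: given $K$ and $w\in\partial K$, determine whether some initial configuration has limiting polytope $K$ and a token converging to $w$. They observe that points too close to a vertex, other than the vertex itself, are excluded. We know of no further published result on this problem.

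Undecidability is known for richer models. It is undecidable whether a given Transformer accepts some input [10, 11], and the same holds for the related language C-RASP [13]. The closest work to ours is that of Sälzer, Köcher, Kozachinskiy, Zetzsche and Lin [11], who multiply token counts by averaging and then appeal to Hilbert's tenth problem. We follow this general plan. In [11], however, the equation is written into layer-dependent weights and feed-forward networks, and tokens come from a finite alphabet. For opinion dynamics, Chazelle [3] obtains Turing completeness by designing the interaction rule. In the reachability problem neither the rule nor the initial configuration can be designed. Only $K$ and $w$ are available, and they must constrain every trajectory, with any number of tokens.

### Statement of contributions

We prove that the reachability problem of [4] is undecidable for all positive rational values of the two parameters of the model, already for one fixed polytope. More precisely, every recursively enumerable set of rational points in $(0,1]^\rho$ is a slice of the reachable set of some polytope. Thus no effectively described set can take the place of $S$ when $\delta$ is constant.

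The proof has two new ingredients. First, vertices outside a face of $K$ can confine all tokens that influence a limit in that face to prescribed small regions, or to single points. Second, a small group of tokens can be forced to cycle, and its period supplies an integer unknown. Token counts alone supply only rational unknowns, since duplicating every token does not change the dynamics. We therefore need only the classical theorem of Matiyasevich [7], and not its recently announced analogue over $\mathbb Q$ [9].

## 2. Dynamics and problem statement

Fix $\alpha,\delta>0$ and set $h=\alpha/(1+\alpha)$ and $\lambda=1-h$. The localmax dynamics with identity query-key matrix is
$$x_i(t+1)=\lambda x_i(t)+\frac{h}{|C_i(t)|}\sum_{j\in C_i(t)}x_j(t),\qquad i\in[n],\tag{1}$$
where
$$C_i(t)=\{j\in[n]\mid \max_{k}\langle x_i(t),x_k(t)\rangle-\langle x_i(t),x_j(t)\rangle\le\delta\|x_i(t)\|\}.$$
We say that $i$ *sees* $j$ if $j\in C_i(t)$.

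**Definition 2.1 (Reachable set).** For a polytope $K$, let $\mathcal R(K)$ be the set of $w\in\partial K$ for which there are $n$ and a trajectory of (1) with $x_i(t)\to w$ for some $i$ and $\mathrm{Conv}(x_1(t),\dots,x_n(t))\to K$ in the Hausdorff distance.

**Theorem 2.1 (Universality of reachable sets).** *Let $\alpha,\delta$ be positive rationals, let $\rho\ge1$, and let $E\subset(\mathbb Q\cap(0,1])^\rho$ be nonempty and recursively enumerable. There are a dimension $d$, a polytope $K\subset\mathbb R^d$ with rational vertices, a proper face $F$ of $K$, an injective affine map $w:[0,1]^\rho\to F$ with rational coefficients, and $c_0>0$, such that for all $q\in[0,1]^\rho$:*

1. *$w(q)\in\mathcal R(K)$ if and only if $q\in E$;*
2. *$\mathrm{dist}(w(q),F\cap\mathcal R(K))\ge c_0\,\mathrm{dist}(q,E)$.*

**Corollary 2.1 (Undecidability).** *For all positive rational $\alpha,\delta$ there are a rational polytope $K$ and a proper face $F$ for which, over rational points $w\in F$:*

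1. *it is undecidable whether $w\in\mathcal R(K)$;*
2. *no algorithm computes $\mathrm{dist}(w,F\cap\mathcal R(K))$ to a requested accuracy;*
3. *the least number of tokens needed to reach a point $w\in\mathcal R(K)$ is not bounded by any computable function of $w$.*

### 2.1. Outline of the construction

The face $F$ contains *modules*, each of which either multiplies or produces an integer. Ten *observers* are forced to stand still, and their balance equations impose a prescribed linear system on the modules. The token at $w$ forces the observers to be present and supplies the input $q$. Vertices outside $F$, called *sentries*, rule out tokens anywhere else. Encoding polynomial systems by geometric addition and multiplication gadgets is a classical idea, familiar from Mnëv's universality theorem [8].

## 3. Macro-level description of reachable points

For $x,y\in K$, the *depth of $y$ from $x$* is $D_x(y)=\max_{z\in K}\langle x,z-y\rangle$. We call $K$ *separated* if $\langle x,y\rangle>0$ for all $x,y\in K$, and $\langle v,v-v'\rangle>\delta\|v\|$ for all distinct vertices $v,v'$. In that case $D_v(y)=\langle v,v-y\rangle$ for each vertex $v$.

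Our first lemma replaces an arbitrary trajectory by one that lives in a face and has an infinite past. Item (b) is a form of [4, Theorem 4.1 and Lemma 4.2]; we include a short proof.

**Lemma 3.1 (Past of a reachable point).** *Let $K$ be separated, let $F$ be a proper face, and let $w\in F$ be reached with $n$ tokens. There is a system of at most $n$ tokens, with positions $x_i(s)\in F$ and neighborhoods $C_i(s)$ for all integers $s\le0$, which obeys (1) for $s<0$ and has the following properties.*

- *(a) One token is at $w$ at all times.*
- *(b) Each token is either* anchored, *meaning that it stays at a vertex, or* free. *Free tokens satisfy $D_v(x_i(s))\ge\delta\|v\|$ for every vertex $v$ of $K$.*
- *(c) Token $i$ sees every token of depth less than $\delta\|x_i(s)\|$ from it, and none of depth greater than $\delta\|x_i(s)\|$.*
- *(d) Every vertex of $K$ of depth less than $\delta\|x_i(s)\|$ from some $x_i(s)$ carries an anchored token. In particular, it belongs to $F$.*

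*Proof.* Take any times $t_k\to\infty$. Along a subsequence, the positions and neighborhoods at time $t_k+s$ converge for every $s\in\mathbb Z$. The limit obeys (1), has convex hull $K$ at all times, and satisfies (a) and (c).

Fix a vertex $v$, and let $I(s)\neq\emptyset$ be the set of tokens at $v$ in the limit. If $i\in I(s+1)$, then $i\in I(s)$ and $C_i(s)\subset I(s)$, because $v$ is an extreme point. By (c), every token outside $I(s)$ has depth at least $\delta\|v\|$ from $v$, and hence distance at least $\delta$ from $v$. These facts hold for every choice of $(t_k)$. So in the original trajectory, the set of tokens within $\delta/2$ of $v$ is eventually nonincreasing, and thus eventually constant. Therefore $I(s)$ does not depend on $s$, which gives (b).

Let $\mathcal A(0)$ consist of the token converging to $w$, and put $\mathcal A(s-1)=\mathcal A(s)\cup\bigcup_{i\in\mathcal A(s)}C_i(s-1)$. Since $F$ is a face, induction gives $x_i(s)\in F$ for $i\in\mathcal A(s)$. The sets $\mathcal A(s)$ equal a fixed set $\mathcal A$ for all sufficiently negative $s$. We keep only these tokens and these times, and shift time. The tokens of $\mathcal A$ see only tokens of $\mathcal A$, so (d) follows from (c). ∎

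Nothing is asserted about tokens at depth exactly $\delta\|x_i(s)\|$. The arguments below allow any subset of them to be seen.

For the converse, a *weighted configuration* assigns positive rational weights to all vertices of $K$ and to finitely many other points of $K$, called free. The *strict update* sends a free point $x$ to $\lambda x+h\bar x$, where $\bar x$ is the weighted mean of the points $y$ with $D_x(y)<\delta\|x\|$.

**Lemma 3.2 (Realization).** *Let $K$ be separated. Consider a weighted configuration in which $D_v(x)\ge\delta\|v\|$ for all vertices $v$ and free points $x$. Suppose that the strict update permutes the free points and preserves their weights. Then every free point in $\partial K$ that it fixes is reachable.*

*Proof.* Scale the weights to even integers and use them as multiplicities. Replace half of the tokens at each vertex $v$ by $(1+\iota)v$ and the other half by $(1-\iota)v$.

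Seen from any point of $K$, this increases each positive depth strictly, and changes each depth by $O(\iota)$. Neighborhoods depend only on the direction of the viewer. Hence, for all small $\iota>0$, the free tokens follow the strict update, and the tokens near $v$ see exactly one another. The latter move to $(1\pm\lambda\iota)v$, so the argument repeats with $\lambda\iota$ in place of $\iota$. The convex hull converges to $K$. ∎

## 4. Micro-level construction of the polytope

Throughout, $\omega>0$ is a sufficiently small rational number. Both $\omega$ and the constants in $O(\cdot)$ depend only on $\alpha$.

The construction takes as data $M$ modules, each labelled *multiplier* or *counter*, and a rational linear subspace
$$\mathcal L\subset\Lambda_0\oplus\Lambda_1\oplus\dots\oplus\Lambda_{10},\qquad \Lambda_0=\mathbb R^{1+\rho},\quad\Lambda_j=(\mathbb R^5)^M\ \ (j\geq1).$$
These data are chosen in Section 5. We write $\Lambda_j(y)$ for the component of $y$ in $\Lambda_j$.

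The dynamics is invariant under a simultaneous dilation of the tokens and of $\delta$. It therefore suffices to carry out the construction for one positive rational $\delta$, which we choose below.

### 4.1. The face $F$

Let $e_1,\dots,e_5$ be the standard basis of $\mathbb R^5$. For $\pi\in\mathbb R^5$ put $|\pi|=\sum_l\pi_l$ and $\xi(\pi)=\frac12(\pi_4+\pi_5)-\frac1{10}(\pi_2+\pi_3)$. The ten *probes* are the linear forms
$$\psi_l=\pi_l-\tfrac9{10}|\pi|\ \ (1\le l\le5),\qquad \psi_6=|\pi|,\qquad \psi_7=-\psi_8=\pi_4-\pi_5,$$
$$\psi_9=\xi-\omega|\pi|,\qquad\psi_{10}=2\omega|\pi|-\xi.$$

We work in a Euclidean space whose orthonormal basis consists of:

- vectors $\mathbf u$, $\mathbf f_0,\dots,\mathbf f_{10}$ and $\mathbf g_1,\dots,\mathbf g_{10}$;
- the standard bases of $\Lambda_0,\dots,\Lambda_{10}$;
- four vectors for each module, with coordinates called $(f,g,z,z')$;
- one new vector $\mathbf n$ for each *twin* below.

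A twin with midpoint $a$ is the pair of vertices $a\pm20\,\mathbf n$. The vertices of $F$ are of three kinds. They depend on rational numbers $\varepsilon>0$ and $\gamma$.

**Stations.** For $1\le j\le10$ let
$$a_0=\tfrac32\mathbf u,\qquad p_0=a_0+\mathbf f_0,\qquad b_0=a_0+3\mathbf f_0,$$
$$a_j=10\mathbf g_j+\mathbf u,\qquad p_j=10\mathbf g_j+\mathbf f_j,\qquad b_j=10\mathbf g_j+\tfrac52\mathbf f_j-\tfrac32\mathbf u.$$
For $0\le j\le10$, let $\mathcal E_j$ be the set of basis vectors other than $\mathbf f_0,\dots,\mathbf f_{10}$, those of $\Lambda_j$, and those of the twins. Station $j$ has the vertex $b_j$, its *apex*, and the twins with midpoints $a_j\pm\varepsilon\mathbf e$ for $\mathbf e\in\mathcal E_j$, its *cradle*. Its *center* $p_j$ lies strictly between $a_j$ and $b_j$. Stations $1,\dots,10$ are the observers.

**Bus.** Let $c=10\sum_j\mathbf g_j$. The bus consists of the twins with midpoints $c\pm\varepsilon\mathbf l$, where $\mathbf l$ runs over a rational basis of $\mathcal L$.

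**Modules.** Each module has five vertices, with the following coordinates $(f,g,z,z')$.

| | $v_1$ (apex) | $v_2,v_3$ | $v_4,v_5$ |
|---|---|---|---|
| multiplier | $(3,10,0,0)$ | $(0,10,\pm20,0)$ | $(0,10,0,\pm20)$ |
| counter | $(3,10,0,0)$ | $(0,10.1,\pm20,0)$ | $(2,9.5,0,\pm20)$ |

In addition, for each $1\le j\le10$, the vertex $v_l$ has coordinate $\gamma+\varepsilon\psi_j(e_l)$ along $\mathbf g_j$, and component $\varepsilon e_l$ in this module's copy of $\mathbb R^5$ in $\Lambda_j$. Its other coordinates vanish.

The five vertices span a simplex, whose points we identify with their barycentric vectors $\pi$. On a counter, $\xi=10-g$. The *center* of the module is $p=(1,10,0,0)+9.65\sum_j\mathbf g_j$.

**Choice of parameters.** Take large rationals $H_b>H_p$ with $H_b^2-H_p^2=15/2$; they are obtained by taking $H_b-H_p$ small and rational. By the four-square theorem there is $\mathbf H\in\mathbb Q^4$ with $\|\mathbf H\|^2=H_p^2-101$.

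We identify each point $y$ with $(\mathbf H,y)$, but keep writing $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the unlifted vectors. The lift does not change depths within $F$. Set $\delta=6/H_b$. The threshold for a token at $y$ is then
$$\tau(y)=\delta\sqrt{\|\mathbf H\|^2+\|y\|^2}.$$
For $j\ge1$ we have $\|p_j\|^2=101$ and $\|b_j\|^2=108.5$. Thus $\tau(b_j)=6$ and $\tau(p_j)=6H_p/H_b\in\mathbb Q$.

Put $\gamma=(102.5-\tau(p_j))/10$. Since $\langle p_j,b_j\rangle=102.5$, every point $y$ of a module simplex satisfies the exact identity
$$\langle p_j,b_j-y\rangle=\tau(p_j)-10\varepsilon\,\psi_j(y),\qquad 1\le j\le10.\tag{2}$$

Call $\varepsilon=0$, $\gamma=9.65$ the *ideal* values. We choose $\varepsilon$ so small, and $H_p$ so large, that each vertex is within $\omega^2$ of its ideal position in the $\ell^1$ norm, and that $|\tau-6|\le\omega^2$ and $\|\nabla\tau\|\le\omega^2$ on $F$. All points of $F$ have $\ell^1$ norm at most $130$ and squared Euclidean norm at most $1450$.

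**Depths.** At the ideal values, the apex of each center is its unique best aligned vertex, and depths within $F$ are as follows. A twin has the depth of its midpoint, and $1\le j\le10$.

| from | depth $<6$ | depth $=6$ | depth $>6$ |
|---|---|---|---|
| $p_0$ | $b_0$: 0; $p_0$: 2; $a_0$: 3; $a_j$: 3.75; $p_j$, $c$, modules: 5.25 | | $b_j$: 7.5 |
| $p_j$ | $b_j$: 0; $p_j$: 1.5; $a_j$, $c$: 2.5 | modules | all else: 102.5 |
| multiplier center $p$ | $v_1$: 0; $p$: 2; $v_2,\dots,v_5$: 3 | | all else: $>69$ |
| counter center $p$ | $v_1$: 0; $p$, $v_2$, $v_3$: 2 | $v_4,v_5$ | all else: $>69$ |

From an apex, its own center has depth $6$, and all other centers and vertices have depth at least $8$.

Every other vertex has the form $a\pm20\mathbf e$, where $\mathbf e$ is a twin vector or a module's $z$ or $z'$ vector. From it, all centers and all other vertices have depth at least $400-1041/4>100$. Here we used $\langle a,a-y\rangle\ge-\|y\|^2/4$, and the fact that midpoints, centers and apexes have squared norm below $1041$.

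For the actual parameters, and for points within $O(\omega)$ of the centers in the supremum norm, all these depths change by $O(\omega)$.

### 4.2. The sentries

For a vertex $v$ of $F$ put $\Delta_v(y)=\langle v,v-y\rangle$. We attach to $v$ an affine function $T_v$ and a finite family $\mathcal G_v$ of affine functions.

- If $v=b_j$ with $j\ge1$, then $\mathcal G_v=\{\Delta_v-6\}$ and $T_v(y)=\delta(\|\mathbf H\|^2+\langle p_j,y\rangle)/H_p$. By the Cauchy-Schwarz inequality $T_v\le\tau$, with equality only at $p_j$.
- If $v$ is any other apex, with center $p$, then $T_v=6$, and $\mathcal G_v$ consists of the functions $\Delta_v(y)-6-20\omega\pm\langle\mathbf e,y-p\rangle$ for all basis vectors $\mathbf e$.
- Otherwise $T_v=6$ and $\mathcal G_v=\{\Delta_v-3\}$.

On $F$ we have $T_v=6+O(\omega^2)$, and $|G|<4000$ for $G\in\mathcal G_v$. Let $\eta=10^{-4}$. For each $v$ and each $G\in\mathcal G_v$, put
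$$\ell(y)=\langle v,y\rangle-T_v(y)+\eta G(y),$$
and introduce the sentry
$$\big((1+\ell(0)/\|\mathbf H\|^2)\,\mathbf H,\ \nabla\ell,\ L\mathbf s\big).$$
Here $\mathbf s$ is a new basis vector belonging to this sentry alone, and $L$ is a large integer. The inner product of the sentry with a lifted point $y\in F$ is $\|\mathbf H\|^2+\ell(y)$.

Let $K$ be the convex hull of $F$ and the sentries. It is rational, and $F$ is a proper face of it.

The *site* of an observer is the single point $p_j$. The site of any other center $p$ is $\{y\in F\mid\|y-p\|_\infty\le21\omega\}$. We call a point $y\in F$ *close* to such a center, with apex $b$, if
$$\|y-p\|_\infty\le3\omega\quad\text{and}\quad2\omega\le\Delta_b(y)-6\le13\omega.$$

**Lemma 4.1 (Confinement).** *Let $y\in F$.*

1. *If $\Delta_v(y)\ge\tau(v)$ for all vertices $v$ of $F$, and all sentries have depth at least $\tau(y)$ from $y$, then $y$ lies in a site.*
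2. *If $y$ is one of $p_1,\dots,p_{10}$, or is close to a center, then it satisfies both hypotheses of item 1.*
3. *$K$ is separated.*

*Proof.* From $y$, the sentry $(v,G)$ falls short of the best vertex of $F$ by
$$\max_{y'\in F}\langle y,y'-v\rangle+T_v(y)-\eta G(y).\tag{3}$$

For item 1, no sentry is best aligned with $y$, so (3) is the depth of the sentry. Let $v$ be a best aligned vertex. Then $\eta G(y)\le T_v(y)-\tau(y)$ for all $G\in\mathcal G_v$. There are three cases.

- If $v$ is not an apex, this contradicts $\Delta_v(y)\ge\tau(v)$.
- If $v=b_j$ with $j\ge1$, the left side is nonnegative and the right side is nonpositive. Both vanish, so $y=p_j$.
- For any other apex we obtain $\|y-p\|_\infty\le20\omega+O(\omega^2)$.

Now let $y$ be as in item 2, or a vertex of $F$. If $v$ is not its best aligned vertex in $F$, the first term of (3) exceeds $1$, and so (3) exceeds $\tau(y)$. If $v$ is that vertex, there are two possibilities. Either $G(y)\le-4\omega$, and (3) again exceeds $\tau(y)$, or $y=p_j$ with $j\geq1$, and (3) equals $\tau(y)$.

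The inequalities $\Delta_v(y)\ge\tau(v)$ in item 2 follow from the listed depths, from the definition of closeness, and from $\Delta_{b_j}(p_j)=6=\tau(b_j)$.

We have also shown that, from a vertex of $F$, all other vertices of $K$ lie strictly beyond the threshold. From a sentry, the other vertices have depth $L^2+O_K(1)$, where the error does not depend on $L$, while the threshold grows linearly in $L$. Finally, all inner products in $K$ are positive when $H_p$ is large. This proves item 3. ∎

### 4.3. What the observers enforce

Let $w'\in F$ be reachable, and take the system given by Lemma 3.1. The *tokens of a module* are those anchored at its vertices and the free tokens in its site.

**Proposition 4.1 (Necessary condition).** *Suppose that $w'$ lies in the site of $p_0$ and has positive coordinates along $\mathbf f_1,\dots,\mathbf f_{10}$. Then:*

1. *Every free token stays in one site, and each of $p_1,\dots,p_{10}$ is occupied.*
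2. *Every module vertex is occupied, and the tokens of a module lie in its simplex.*
3. *For each module, let the* reading *$R_j\in\mathbb R^5$ be the sum of the barycentric vectors of its tokens seen by a token at $p_j$. It depends neither on that token nor on the time $s<0$.*
4. *If the readings of all modules are collected into vectors $\mathbf R_j\in\Lambda_j$, then $(\theta,\mathbf R_1,\dots,\mathbf R_{10})\in\mathcal L$ for some positive multiple $\theta$ of $\Lambda_0(w')$.*

*Proof.* By Lemma 3.1(b),(d) and Lemma 4.1, free tokens lie in sites. Each center has a coordinate, $\mathbf f_j$ or $f$, which equals $1$ there, vanishes at the other centers, and is at least $-\omega^2$ on $F$. One step after a visit to the site of this center, that coordinate is at least $\lambda(1-21\omega)-\omega^2>21\omega$. So no token changes site.

A free token of a module sees only tokens of that module, including at least one at the apex. The largest distance of these tokens to the simplex is therefore multiplied by at most $1-h/n$ at each step. It is bounded as $s\to-\infty$, so it is zero.

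All tokens in the site of $p_0$ have the same neighborhood, which consists of every token not anchored at $b_1,\dots,b_{10}$. Their differences are multiplied by $\lambda$ at each step, so they all equal $w'$. Since $w'$ is stationary, the other tokens it sees, $N_0>0$ in number, have sum $N_0w'$.

Among these, only tokens at $p_j$ have a nonzero coordinate along $\mathbf f_j$. Hence $p_j$ is occupied for $1\le j\le10$. By (2) with $j=6$ and Lemma 3.1(d), so is every module vertex.

Let $B\in\mathcal L$ be the sum of the $\Lambda_0\oplus\dots\oplus\Lambda_{10}$ components of the tokens anchored on the bus. A token at $p_j$ is stationary, so the tokens it sees have mean $p_j$. We use two components of this identity.

- The $\Lambda_j$ component reads $\varepsilon\mathbf R_j+\Lambda_j(B)=0$. This proves item 3.
- The $\Lambda_0$ component says that the cradle of observer $j$ has total $\Lambda_0$ component $-\Lambda_0(B)$.

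The token at $w'$ sees the bus and all ten cradles, so $N_0\Lambda_0(w')=-9\Lambda_0(B)$. Thus $-B/\varepsilon$ is the vector required in item 4. ∎

By (2), the reading $R_j$ includes every token of the module with $\psi_j>0$, and none with $\psi_j<0$.

For the converse, a *state* of a module consists of positive rational weights on its five vertices and on finitely many rational points of its simplex that are close to its center. We require that the strict update permute these free points and preserve their weights. Only the points of the module enter this update. The reading $R_j$ of a state is the weighted sum of its points with $\psi_j>0$.

For a small rational $\zeta\in(0,\omega)$, define
$$w(q)=a_0+(1-\omega)\mathbf f_0+\zeta\Big(\sum_{j=1}^{10}\mathbf f_j+(1,q)\Big),\qquad (1,q)\in\Lambda_0.$$

**Proposition 4.2 (Sufficient condition).** *If $\zeta$ is small enough, then $w(q)\in F$ for all $q\in[0,1]^\rho$, and the following holds. If $q$ is rational, and the modules have states of total weight at most $7\rho$ with $((1,q),\mathbf R_1,\dots,\mathbf R_{10})\in\mathcal L$, then $w(q)$ is reachable.*

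*Proof.* Let $P_j$ be the convex hull of $b_j$ and the midpoints of cradle $j$. Its affine hull is $a_j+\mathrm{span}(\mathcal E_j\cup\{\mathbf f_j\})$. Its relative interior contains $p_j$, and for $j=0$ it also contains $w_0=a_0+(1-\omega)\mathbf f_0$.

Subtract from $w(q)$ the nonnegative multiples of $b_1,\dots,b_{10}$, and of the midpoints $a_1+\varepsilon\mathbf e$ with $\mathbf e\in\Lambda_0$, that cancel its $\zeta$ term. After normalization, the remainder lies in the affine hull of $P_0$ and tends to $w_0$ as $\zeta\to0$. Hence $w(q)\in F$ for small $\zeta$, and $w(q)$ is close to $p_0$.

We now assign weights, splitting the weight of each twin equally between its two vertices. Below, "bounded" means bounded independently of $q$, $\zeta$ and the states.

Give the bus bounded positive weights with $B=-\varepsilon((1,q),\mathbf R_1,\dots,\mathbf R_{10})$. This is possible because both signs of each basis vector of $\mathcal L$ occur. Give each of $p_1,\dots,p_{10}$ weight $9\varepsilon$.

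By (2), the bus and module points used in the strict update of $p_j$ have total $\Lambda_j$ component zero. Their mean therefore lies in the affine hull of $P_j$. As $p_j$ is in the relative interior of $P_j$, there are bounded positive rational weights on $b_j$ and its cradle for which the strict update fixes $p_j$.

Let $W$ and $\Sigma$ be the total weight and weighted sum of the points weighted so far, excluding $b_1,\dots,b_{10}$. Both are bounded. Put $N_0=9\varepsilon/\zeta$. The $\mathbf f_j$ coordinates of $\Sigma$ equal $9\varepsilon$ for $j\ge1$, and as in the preceding proof $\Lambda_0(\Sigma)=-9\Lambda_0(B)=9\varepsilon(1,q)$. These agree with the corresponding coordinates of $N_0w(q)$. Hence the point
$$\frac{N_0w(q)-\Sigma}{N_0-W}$$
lies in the affine hull of $P_0$, and it tends uniformly to $w_0$ as $\zeta\to0$. For small $\zeta$ it is the mean of positive rational weights on $b_0$ and its cradle, of total $N_0-W$. With these weights the strict update fixes $w(q)$.

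Give weight $1$ to $w(q)$ and to each sentry. By Lemma 4.1, Lemma 3.2 applies. ∎

## 5. Arithmetic on the limiting polytope

For each module, define the following linear functions of its readings:
$$m_l=|R_l|\ \ (1\le l\le5),\qquad m=(m_1,\dots,m_5),\qquad X=R_6-m,\qquad\mu=|X|.$$
A point of the simplex in the site has $3\pi_1\le1+O(\omega)$, $\pi_2-\pi_3=O(\omega)$ and $\pi_4-\pi_5=O(\omega)$. So all its barycentric coordinates are below $9/10$. Consequently $m_l$ is the weight at $v_l$, the vector $X$ is the sum of the free tokens, and $\mu$ is their weight. This holds both for states and in the setting of Proposition 4.1, where $m_l\ge1$ and $X$ is constant in time.

### 5.1. Multipliers

**Lemma 5.1 (Multiplication).** *In the setting of Proposition 4.1, each multiplier satisfies $m_2X_4=m_4X_2$. Conversely, any positive rationals $m_2,m_4,X_2,X_4$ with this relation arise from a state of total weight at most $3(m_2+m_4+X_2+X_4)$.*

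*Proof.* Each free token sees the whole module. Summing (1) over the free tokens gives $X=\mu(m+X)/(|m|+\mu)$, that is, $X=\mu m/|m|$.

Conversely, put $m_3=m_2$, $m_5=m_4$ and $m_1=\frac{2(1-\omega)}{2+\omega}(m_2+m_4)$. The point $m/|m|$ has $(f,g,z,z')=(1-\omega,10,0,0)$, so it is close to the center. Give it weight $|m|X_2/m_2$. It is fixed by the strict update. ∎

### 5.2. Counters

For a counter, put
$$Y_9=R_6-R_9-(m_1,m_2,m_3,0,0),\qquad Y_{10}=R_6-R_{10}-(0,0,0,m_4,m_5),\qquad\nu=|Y_9|.$$
Thus $Y_j$ is the sum of the free tokens not seen by observer $j$. Also let
$$N=m_1+m_2+m_3+\mu,\qquad \pi^0=\frac{X+(m_1,m_2,m_3,0,0)}{N},\qquad\xi_0=\xi(\pi^0),$$
$$\kappa=\frac{2m_4}{N+2m_4},\qquad J=h\kappa\big(\tfrac12-\xi_0\big).$$
We impose four conditions:

- (C1) $m_4=m_5$, $R_7=m_4e_4$ and $R_8=m_5e_5$.
- (C2) $|Y_{10}|=\nu>0$ and $\psi_9(Y_9)=\psi_{10}(Y_{10})=0$.
- (C3) $\xi_0<\omega$ and $\lambda\omega+h\xi_0+J=2\omega$.
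- (C4) $h(\xi(X)-\mu\xi_0)=\nu J$.

**Lemma 5.2 (Integers).** *Let $\alpha$ be rational. In the setting of Proposition 4.1, (C1)–(C4) imply that $\mu/\nu$ is an integer at least $2$. Conversely, for each integer $k\ge2$, there is a state satisfying (C1)–(C4) with $\mu=k\nu$ and all $X_l>0$.*

The free tokens of a counter will follow a periodic orbit of a contracted rotation, a well-studied type of interval map [6]. The main difficulty is to show that no other behavior is possible.

*Proof.* Let $v_{23}$ and $v_{45}$ be the midpoints of $[v_2,v_3]$ and $[v_4,v_5]$. There is an isometry that exchanges $v_4$ and $v_5$ and fixes $v_1,v_2,v_3$. It reverses $z'$, swaps $\mathbf g_4$ with $\mathbf g_5$ and $\mathbf g_7$ with $\mathbf g_8$, and swaps the corresponding coordinates in each $\Lambda_j$.

So a point $y$ of the simplex, in the site and with $\pi_4=\pi_5$, assigns the same depth to $v_4$ and $v_5$. This depth exceeds the threshold by
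$$\Theta(y)=\langle y,v_1-v_4\rangle-\tau(y)=f-1-\xi/2+O(\omega^2).$$
If $y'=y+t(v_{45}-y)$ is another such point and $t>0$, then
$$\Theta(y')-\Theta(y)=t\big(\tfrac34+O(\omega)\big)>0.\tag{4}$$

**Necessity.** We consider only times $s<-1$. By (C1), observers 7 and 8 see no free token of the counter. So all its free tokens have $\pi_4=\pi_5$ at all times $s<0$. Each of them must therefore see equally many tokens at $v_4$ and at $v_5$, say $r\le2m_4$ in total. It also sees all remaining tokens of the counter. Its update is
$$\pi\mapsto\lambda\pi+h\pi^0+\sigma h\kappa(v_{45}-\pi^0),\qquad\sigma=\frac{r}{\kappa(N+r)}\in[0,1],$$
where $\sigma=1$ if $\Theta<0$ and $\sigma=0$ if $\Theta>0$.

The distance to the line through $\pi^0$ and $v_{45}$ is multiplied by $\lambda$ at each step. Hence all free tokens lie on that line, along which the update reads
$$\xi\mapsto\lambda\xi+h\xi_0+\sigma J.\tag{5}$$
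By (4), if one token has $\sigma>0$, then every token with smaller $\xi$ has $\sigma=1$. Summing (5) over the free tokens and using (C4) gives $\sum\sigma=\nu$ at each time.

The free tokens not seen by observer 9 have $\psi_9\le0$, and by (C2) these values sum to zero. The others have $\psi_9\ge0$. The same holds for observer 10. So at each time all free tokens have $\xi\in[\omega,2\omega]$, and at least $\nu$ of them are at each endpoint.

Suppose that a token with $\xi>\omega$ had $\sigma>0$. Then the tokens at $\omega$ would have $\sigma=1$, and $\sum\sigma$ would exceed $\nu$. Thus tokens with $\xi>\omega$ have $\sigma=0$, and they move strictly downward because $\xi_0<\omega$.

The tokens at $2\omega$ at the next time must therefore come from $\omega$, and by (C3) they have $\sigma=1$. There are at least $\nu$ of them, so they exhaust $\sum\sigma$. Any further token at $\omega$ would have $\sigma=0$ and would leave the interval.

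We conclude that exactly $\nu$ tokens are at $\omega$ at each time, and that they jump to $2\omega$. For all other tokens, $\xi-\xi_0$ is multiplied by $\lambda$. As $\xi$ is bounded and $\xi>\xi_0$, every token has jumped infinitely often in the past. The time $k$ between two successive jumps satisfies
$$\lambda^{k-1}(2\omega-\xi_0)=\omega-\xi_0.$$
It is therefore the same for all tokens, and $k\ge2$. Counting the jumps during $k$ consecutive steps gives $\mu=k\nu$.

**Sufficiency.** We work in the triangle with vertices $v_1,v_{23},v_{45}$, using the coordinates $(f,\xi)$. The point $(1,0)$ has barycentric coordinates $(\frac14,\frac58,\frac18)$ in this triangle.

Given $y_-$ with $\xi=\omega$ and $|f-1|\le\omega$, let $y_+$ be the point of $[y_-,v_{45}]$ with $\xi=2\omega$. Put
$$y^0=y_--\frac{\lambda^{k-1}}{1-\lambda^{k-1}}(y_+-y_-),\qquad y_t=y^0+\lambda^t(y_+-y^0)\quad(0\le t<k).$$
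Then $y_t$ runs from $y_+$ at $t=0$ to $y_-$ at $t=k-1$. The point $y^0$ is within $O(\omega)$ of $(1,0)$, and $\xi(y^0)<\omega$.

On the segment of possible $y_-$, the function $\Theta$ passes from negative to positive values. Its first zero is at $f=1+\omega/2+O(\omega^2)$. If $y_-$ is this zero, (4) gives $\Theta(y_t)>0$ for $t\le k-2$. Moving $y_-$ to a rational point with slightly smaller $f$ preserves these inequalities and makes $\Theta(y_-)<0$.

On the simplex, $\Delta_{v_1}=6-3(f-1)+10\xi+O(\omega^2)$. Up to errors $O(\omega^2)$, the points $y_t$ have $f-1\in[\omega/2,5\omega/2]$ and $\Delta_{v_1}-6\in[8.5\omega,12.5\omega]$. They are thus close to the center.

Give each $y_t$ weight $1$, and define $\kappa$ by
$$\sum_t(y_t-y^0)=\frac{1-\lambda^k}{h}(y_+-y^0)=\kappa(v_{45}-y^0).\tag{6}$$
Then $0<\kappa=O(\omega)$. Choose $m_1$ and $m_2=m_3$ so that $(m_1,2m_2,\kappa)$ is proportional to the barycentric coordinates of $y^0$ in the triangle. By (6), $\pi^0=y^0$. Finally, put $m_4=m_5=\kappa N/(2-2\kappa)$, so that $\kappa$ agrees with its earlier definition. All these numbers are rational, because $\lambda$ is.

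The strict update sends $y_t$ to $y_{t+1}$ for $t\le k-2$. By (6), it sends $y_-$ to $\lambda y_-+hy^0+h\kappa(v_{45}-y^0)=y_+$. This is a state with $\mu=k$, $Y_9=y_-$, $Y_{10}=y_+$ and $\nu=1$. Conditions (C1) and (C2) are immediate. Condition (C3) expresses the jump from $y_-$ to $y_+$, and (C4) follows from (6). ∎

### 5.3. Proof of the main results

We use the Davis-Putnam-Robinson-Matiyasevich theorem [7]: every recursively enumerable set of tuples of nonnegative integers is a coordinate projection of the set of nonnegative integer zeros of a polynomial with integer coefficients.

*Proof of Theorem 2.1.* Apply this theorem to the tuples of integers $k_0,\dots,k_\rho\ge2$ with $(k_1/k_0,\dots,k_\rho/k_0)\in E$, and shift the variables. We obtain an integer polynomial $P$ such that $q\in E$ if and only if there are integers $k_0,\dots,k_r\ge2$ with
$$P(k_0,\dots,k_r)=0,\qquad k_l=q_lk_0\quad(1\le l\le\rho).\tag{7}$$

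**The modules and the subspace $\mathcal L$.** Take $r+1$ counters. Introduce positive variables for the eleven quantities $m_1,\dots,m_5,X_1,\dots,X_5,\nu$ of each counter, and further positive variables $Z,Q_1,\dots,Q_\rho$. Consider the system formed by (C3) and (C4) for each counter, together with (7), in which $k_l$ stands for the ratio $\mu/\nu$ of counter $l$ and $q_l$ stands for $Q_l/Z$. It is invariant under scaling all variables.

After the positive denominators are cleared, it consists of homogeneous polynomial equations and strict inequalities. For each monomial $x_1\cdots x_k$, introduce a positive variable for $x_1\cdots x_k/Z^{k-1}$, defined by a chain of relations $xy=zZ$. Introduce a positive slack variable for each inequality. The system now consists of homogeneous linear equations and of relations $xy=zZ$. We add the trivial relation $xZ=xZ$ for every variable $x$.

For each relation $xy=zZ$, take a multiplier and impose
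$$m_2=x,\qquad m_4=Z,\qquad X_4=y,\qquad X_2=z.$$
Write $\theta=(\theta_0,\dots,\theta_\rho)$ for the $\Lambda_0$ component. For each $1\le l\le\rho$, take an *input* multiplier and impose
$$m_2=\theta_l,\qquad m_4=\theta_0,\qquad X_4=Z,\qquad X_2=Q_l.$$
Finally, impose the equalities in (C1) and (C2), and equate the variables of each counter with the corresponding functions of its readings.

Let $\mathcal L$ be the set of $(\theta,\mathbf R_1,\dots,\mathbf R_{10})$ for which some real values of the variables satisfy all the linear equations above. This is a rational subspace. Let $K$, $F$ and $w$ be the objects constructed from it in Section 4.

**Points of $E$ are reachable.** Let $q\in E$ and take a solution of (7). Give the counters the states from Lemma 5.2, put $Z=1$ and $Q_l=q_l$, and compute the auxiliary variables. Then multiply all variables and all counter weights by a small positive rational. Put $\theta=(1,q)$, and give the multipliers the states from Lemma 5.1.

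The vertex weights of the input multipliers total at most $6\rho$. All other module weights tend to zero with the scaling factor. So Proposition 4.2 applies, and $w(q)\in\mathcal R(K)$.

**Reachable points come from $E$.** Let $q\in[0,1]^\rho$, and let $w'\in F\cap\mathcal R(K)$ satisfy $\|w'-w(q)\|\le\zeta/2$. Proposition 4.1 applies to $w'$, and gives real values of the variables that satisfy all the linear equations.

Every variable equals the number $m_2\ge1$ of some multiplier, so it is positive. Likewise each $\theta_l$ is positive. By Lemma 5.1, all the relations $xy=zZ$ hold, and $Q_l/Z=\theta_l/\theta_0$. Hence every counter satisfies (C1)–(C4). By Lemma 5.2, the ratios $k_l=\mu/\nu$ are integers at least $2$. They solve (7) for $q'=(\theta_1,\dots,\theta_\rho)/\theta_0$.

Therefore $q'\in E$, and $\Lambda_0(w')$ is a positive multiple of $(1,q')$. Taking $w'=w(q)$ gives $q'=q$, which completes item 1.

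For item 2, recall that $\Lambda_0(w(q))=\zeta(1,q)$. So $\|q'-q\|\le C\|w'-w(q)\|/\zeta$, with $C$ depending only on $\rho$. Points $w'$ farther than $\zeta/2$ from $w(q)$ satisfy the required bound for small $c_0$, since $\mathrm{dist}(q,E)\le\sqrt\rho$. ∎

*Proof of Corollary 2.1.* Let $\mathcal H$ be a recursively enumerable, undecidable set of positive integers. Apply Theorem 2.1 with $\rho=1$ and $E=\{1/k\mid k\in\mathcal H\}$. Item 1 follows at once.

The distance from $w(1/k)$ to $F\cap\mathcal R(K)$ is zero if $k\in\mathcal H$, and is at least $c_0/(k(k+1))$ otherwise. This gives item 2.

If $w(1/k)$ is reached with $n$ tokens, the preceding proof produces a solution of (7) whose entries $\mu/\nu$ are at most $n$. A computable bound on $n$ would let us decide $\mathcal H$ by a finite search. This gives item 3. ∎

**Remark 5.1 (Equilibria do not capture all limits).** In every trajectory with limiting polytope $K$ that reaches a point $w(q)$, the counters cycle with periods at least $2$ in the limit. Thus $w(q)$ is the limit of a token, yet it belongs to no equilibrium with convex hull $K$. In general, $\mathcal R(K)$ cannot be found by listing equilibria.

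## 6. Future directions

1) Our construction spends several dimensions on each arithmetic operation. We do not know the smallest dimension in which reachability is undecidable.

2) The observers are held in place by exact ties, so $K$ is tuned to $\delta$. Theorem 2.1(2) shows stability under perturbations of $w$ within $F$, but not under perturbations of $K$ or $\delta$. The problem for generic $\delta$ remains open. The counters also require $\alpha$ to be rational.

3) Theorem 2.1 is a lower bound on the complexity of reachable sets. We do not know whether the rational points of $\mathcal R(K)$ are always recursively enumerable when $K$, $\alpha$ and $\delta$ are rational. If they are, the sets $E$ in the theorem are exactly the nonempty slices that can occur in $(\mathbb Q\cap(0,1])^\rho$.

## References

[1] A. Alcalde, G. Fantuzzi, E. Zuazua. Clustering in pure-attention hardmax transformers and its role in sentiment analysis. arXiv:2407.01602.

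[2] A. Alcalde, B. Geshkovski, D. Ruiz-Balet. Attention's forward pass and Frank-Wolfe. arXiv:2508.09628.

[3] B. Chazelle. The dynamics of influence systems. arXiv:1204.3946.

[4] H. Cimetière, M. T. Chiri, B. Gharesifard. Localmax dynamics for attention in Transformers and its asymptotic behavior. arXiv:2509.15958.

[5] B. Geshkovski, C. Letrouit, Y. Polyanskiy, P. Rigollet. The emergence of clusters in self-attention dynamics. *NeurIPS*, 2023.

[6] M. Laurent, A. Nogueira. Rotation number of contracted rotations. *J. Mod. Dyn.* 12 (2018), 175–191.

[7] Yu. V. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.

[8] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. *Lecture Notes in Math.* 1346 (1988), 527–543.

[9] OpenAI. Hilbert's tenth problem over the rational numbers. Preprint, github.com/openai/math, 2026.

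[10] M. Sälzer, E. Alsmann, M. Lange. Transformer encoder satisfiability: complexity and impact on formal reasoning. arXiv:2405.18548.

[11] M. Sälzer, C. Köcher, A. Kozachinskiy, G. Zetzsche, A. W. Lin. The counting power of transformers. arXiv:2505.11199.

[12] A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.

[13] A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, A. W. Lin. Length generalization bounds for transformers. arXiv:2603.02238.
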